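# Worst-Case Rates of Nearest-Neighbor Classifiers for Precision and Recall on Subgaussian Sobolev Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sykes, Simon, Rabin and Fadili estimate Precision and Recall (PR) curves by training a family of classifiers on one sample and minimizing its error on another. For subgaussian densities in a ball of $W^{1,1}(\mathbb R^d)$, they obtain the rate $N^{-1/(d+2)}$ with a kernel method and leave open the rate of their kNN method. We determine this rate up to constants for every $k\le N$. We work with data splitting, a fixed dimension, a fixed slope of the curve and a Sobolev radius that is not too small. The best $k$ gives $(\log^{d/2}N/N)^{1/(d+3)}$, which is polynomially slower than the kernel rate. Neither a data-driven $k$ nor the Coverage classifier does better. This is the first level of a hierarchy. For families of moderate VC dimension that combine $J$ neighborhood sizes, we find the optimal rate up to constants, and its exponent is $1/\big(d+2+\frac1{2^J-1}\big)$. Such families can reach the kernel rate exactly when $J\ge\log_2\log N-O(1)$.

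## 1 Introduction

### 1.1 Problem Statement

A PR curve compares a target distribution $P$ with a generated distribution $Q$. In practice it is estimated from $N$ samples of each, usually through nearest neighbors. We ask how accurate the nearest-neighbor classifier estimates are in the worst case, and how far tuning or combining several neighborhood sizes can improve them.

### 1.2 Context

Sajjadi et al. (2018) introduced PR curves, and Simon et al. (2019) expressed each point of the curve as a Bayes risk. The popular scalar metrics of Kynkäänniemi et al. (2019) and Naeem et al. (2020) target the end points and rely on kNN balls.

Sykes et al. (2025) extend these metrics to entire curves. They prove that their kNN estimator is consistent (their Theorem 5) and use $k\propto\sqrt N$. For a kernel density estimator (KDE) on subgaussian Sobolev densities, they bound the risk of the plug-in estimate and the bias of the classifier estimate by $O(N^{-1/(d+2)})$ (their Theorem 6 and Proposition 14). The first question in their conclusion is the rate of the kNN method.

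Classical theory suggests the same rate, since kNN attains it for a Lipschitz regression function on a bounded domain with $d\ge3$ (Györfi et al., 2002, Chapter 6). We show that the answer changes when the smoothness assumption is placed on the two densities.

### 1.3 Contributions and Link to Prior Works

All results concern split estimators on the class of Sykes et al., under the standing assumptions of Section 2.1.

- We find the worst-case risk of the kNN estimator for each $k$, including the logarithm (Theorem 3). The choice $k=\sqrt N$ gives $(\log^dN/N)^{1/(2d+2)}$.
- We find the best risk attainable with $J$ neighborhood sizes and a family of moderate VC dimension (Theorem 4). The lower bound allows the sizes to be chosen after seeing the data.
- With one size, the polynomial loss already occurs for a single compactly supported pair, along a subsequence of sample sizes (Theorem 5).

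The closest earlier works are Gadat et al. (2016), Cannings et al. (2020) and Zhao and Lai (2021). They study the cost of a global $k$ in low-density regions and let $k$ vary in space. The exponent $1/(d+3)$ occurs as an upper bound in the first of these, in a different model. Sequences of exponents like ours are known for batched bandits (Perchet et al., 2016). Section 4 details both links.

## 2 A Framework for Multi-Scale Nearest-Neighbor Estimators

### 2.1 Notations

- $\mathcal M_{R,K}$ is the set of pairs $(P,Q)$ of $K$-subgaussian distributions on $\mathbb R^d$ whose densities $p,q\in W^{1,1}$ satisfy $\int\|\nabla p\|\le R$ and $\int\|\nabla q\|\le R$. Here $K$-subgaussian means $\mathbb E e^{\langle u,X-\mathbb EX\rangle}\le e^{K^2\|u\|^2/2}$ for all $u$.
- $\mathcal X,\mathcal X'\sim P^{\otimes N}$ and $\mathcal Y,\mathcal Y'\sim Q^{\otimes N}$ are independent. The training set is $(\mathcal X,\mathcal Y)$ and the test set is $(\mathcal X',\mathcal Y')$.
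- $B(z,\rho)$ is a closed Euclidean ball, and $|A|$ is the volume of $A$.
- $\mu=(P+Q)/2$ and $\eta=p/(p+q)$.

**Standing assumptions.** We fix $d\ge1$, a slope $\lambda\in(0,\infty)$, and $K,R$ with $KR\ge13\sqrt d$. The last condition is used only for lower bounds. Some such condition is needed, since the class is empty when $KR$ is small. The constants $c,C,N_0$ and those implied by $\asymp$ depend only on $d,\lambda,K,R$.

### 2.2 PR Curves and Their Split Estimators

For a classifier $f:\mathbb R^d\to\{0,1\}$, let $\mathcal R(f)=\lambda P(f=0)+Q(f=1)$. The Precision at slope $\lambda$ is
$$\alpha_\lambda=\int\min(\lambda p,q)=\min_f\mathcal R(f),$$
and the Recall is $\alpha_\lambda/\lambda$. The minimum is attained at $f^*=\mathbb 1\{\lambda p\ge q\}$, and
$$\mathcal E(f):=\mathcal R(f)-\alpha_\lambda=\int|\lambda p-q|\,\mathbb 1\{f\ne f^*\}.\tag{1}$$

Let $\mathscr F$ be a family of classifiers built on the training set, and let $\overline{\mathcal R}$ be the empirical version of $\mathcal R$ on the test set. The split estimator and its worst-case risk are
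$$\hat\alpha_\lambda^{\mathscr F}=\inf_{f\in\mathscr F}\overline{\mathcal R}(f),\qquad \mathrm{Err}_N(\mathscr F)=\sup_{(P,Q)\in\mathcal M_{R,K}}\mathbb E\big|\hat\alpha^{\mathscr F}_\lambda-\alpha_\lambda\big|.$$

### 2.3 Families with $J$ Scales

For $1\le k\le N$ and $\mathcal Z\in\{\mathcal X,\mathcal Y,\mathcal X\cup\mathcal Y\}$, let $\rho_k^{\mathcal Z}(z)$ be the $k$-th smallest distance from $z$ to $\mathcal Z$, counted with multiplicity. The *reading at scale $k$* is the vector $V_k(z)\in\mathbb R^9$. It lists these three radii and the numbers of points of $\mathcal X$ and of $\mathcal Y$ in each of the three balls.

**Definition 1.** A *$(J,v)$-family* is specified by a nonempty set $\mathcal K\subset\{1,\dots,N\}^J$ and, for each $\mathbf k\in\mathcal K$, a nonempty countable class $\Phi_{\mathbf k}$ of Borel maps $\mathbb R^{9J}\to\{0,1\}$ with VC dimension at most $v$. Its members are the classifiers
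$$f(z)=\varphi\big(V_{k_1}(z),\dots,V_{k_J}(z)\big),\qquad \mathbf k\in\mathcal K,\quad\varphi\in\Phi_{\mathbf k}.$$
The sets $\mathcal K$ and $\Phi_{\mathbf k}$ are non-random but may depend on $N,d,\lambda,K,R$. The *complexity* of the family is $H=J+v+\log\#\mathcal K$.

**Lemma 2 (Test error).** For a $(J,v)$-family and $N\ge2$,
$$\mathbb E\Big|\hat\alpha_\lambda^{\mathscr F}-\alpha_\lambda-\inf_{f\in\mathscr F}\mathcal E(f)\Big|\le C\sqrt{H\log N/N}.$$

*Proof.* The quantity in the expectation is at most $\sup_f|\overline{\mathcal R}(f)-\mathcal R(f)|$. Given the training set, Sauer's lemma shows that the family labels $N$ points in at most $W=\#\mathcal K\,(N+1)^v$ ways. The Vapnik–Chervonenkis inequality bounds the expected uniform deviation of each error rate by $2\sqrt{2\log(2W)/N}$ (Devroye and Lugosi, 2001, Chapter 3). ∎

### 2.4 Instantiating the Framework

**kNN and Coverage.** Write $\rho_k=\rho_k^{\mathcal X\cup\mathcal Y}$. Let $\hat\eta_k(z)$ be the fraction of the $k$ nearest pooled neighbors of $z$ that belong to $\mathcal X$. A score $S:\mathbb R^d\to[0,1]$ defines the classifiers
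$$f_\gamma=\mathbb 1\{\gamma S\ge1-S\},\qquad\gamma\ge0,\tag{2}$$
to which we add the two constant classifiers. The kNN family of Sykes et al. is the case $S=\hat\eta_k$. Their Coverage family compares $\gamma\,\#(\mathcal X\cap B(z,\rho_k^{\mathcal Y}))$ with $\#(\mathcal Y\cap B(z,\rho_k^{\mathcal X}))$.

Both families are finite and nested, so both are $(1,1)$-families with $\mathcal K=\{k\}$. Minimizing over $k$ as well corresponds to $\mathcal K=\{1,\dots,N\}$.

**Two multi-scale scores.** Take scales $k_0>\dots>k_{I-1}$, each at least twice the next.

- The *switching score* with radius $r$ is $\hat\eta_k(z)$, where $k$ is the largest of these scales with $\rho_k(z)\le r$. If there is none, take $k=k_{I-1}$.
- The *clipped score* uses no radii. Start from $S_0=\hat\eta_{k_0}$ and let $S_i$ be the projection of $S_{i-1}$ onto $[\hat\eta_{k_i}-\tau_i,\hat\eta_{k_i}+\tau_i]$, where $\tau_i^2=41\log(k_0/k_i)/k_i$. The score is $S_{I-1}$.

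Through (2), each score gives a $(J,1)$-family for every $J\ge I$. When $I=1$, both reduce to kNN.

## 3 Theoretical Guarantees and Their Limits

### 3.1 Main Results

**Theorem 3 (Rate of kNN).** Under the standing assumptions, for $N\ge N_0$ and $1\le k\le N$,
$$\mathrm{Err}_N(\mathrm{kNN})\asymp\frac1{\sqrt k}+\Big(\frac kN\log^{d/2}\frac{eN}k\Big)^{\frac1{d+1}}.$$
The lower bound holds for every $(1,1)$-family with $\mathcal K=\{k\}$, including Coverage.

To state the general result, set
$$\theta=\frac1{2^J-1},\qquad \ell=1+\theta\log N,\qquad \varepsilon_{N,J}=\Big(\frac{\ell^{d/2}}N\Big)^{\frac1{d+2+\theta}}.$$

**Theorem 4 (Hierarchy).** Under the standing assumptions, for $N\ge N_0$ and integers $1\le J,v\le N^{1/(5d+15)}$,
$$\inf_{\mathscr F\text{ a }(J,v)\text{-family}}\mathrm{Err}_N(\mathscr F)\asymp\varepsilon_{N,J}.$$
More precisely:

1. For every $(J,v)$-family, some pair in $\mathcal M_{R,K}$ satisfies $\mathbb E\hat\alpha_\lambda^{\mathscr F}-\alpha_\lambda\ge c\,\varepsilon_{N,J}$.
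2. With at most $J$ explicit scales, the switching score has risk at most $C\varepsilon_{N,J}$, and the clipped score has risk at most $C\sqrt\ell\,\varepsilon_{N,J}$.

The constants do not depend on $J$. The ratio $\varepsilon_{N,J}/N^{-1/(d+2)}$ lies between $N^{\theta/(d+3)^2}$ and $\sqrt\ell\,N^\theta$. It therefore stays bounded if and only if $J\ge\log_2\log N-O(1)$.

| Method | Worst-case risk |
|---|---|
| kNN with $k\asymp\sqrt N$ | $(\log^dN/N)^{1/(2d+2)}$ |
| kNN with the best $k$, and the best one-scale family | $(\log^{d/2}N/N)^{1/(d+3)}$ |
| Best two-scale family | $(\log^{d/2}N/N)^{1/(d+7/3)}$ |
| Best three-scale family | $(\log^{d/2}N/N)^{1/(d+15/7)}$ |
| Best family with $\lceil\log_2\log N\rceil$ scales | $N^{-1/(d+2)}$ |

Part 1 bounds the signed bias and allows $\mathcal K=\{1,\dots,N\}^J$. Any selection of the scales gives an estimate at least as large as the minimum over $\mathcal K$. The bound thus also holds when the scales are chosen by cross-validation, or by an oracle that knows $P$ and $Q$.

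**Theorem 5 (A single pair).** Under the standing assumptions, let $(\mathscr F_N)$ be a sequence of $(1,v)$-families with $v$ fixed, and let $\omega_N\to0$. There is a compactly supported pair in $\mathcal M_{R,K}$ such that, for infinitely many $N$,
$$\mathbb E\hat\alpha^{\mathscr F_N}_\lambda-\alpha_\lambda\ge\omega_NN^{-1/(d+3)}.$$

The proof is in Appendix D.

**Remark 6 (Heuristic for the exponent).** Suppose $\lambda p-q$ oscillates with amplitude and wavelength $\varepsilon$ over a background density $t\varepsilon$. The Sobolev constraint allows every $t\in[1,1/\varepsilon]$. A vote needs $k\gtrsim t^2$ to overcome the noise, and $k\lesssim N\varepsilon^{d+1}t$ to stay within one wavelength. The scales must meet all these windows. This leads to the recursion $k\mapsto N\varepsilon^{d+1}\sqrt k$, which must go from $1$ to $\varepsilon^{-2}$ in $J$ steps.

### 3.2 Upper Bounds

The following lemma is proved in Appendix A. Put $G(x)=x\log^{d/2}(e+1/x)$ and $k_I=1$.

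**Lemma 7 (Score error).** For $(P,Q)\in\mathcal M_{R,K}$ and $0<r\le1$, the switching score satisfies
$$\mathbb E\int|S-\eta|\,d\mu\le Rr+\frac C{\sqrt{k_0}}+C\sum_{i=1}^I\frac1{\sqrt{k_i}}\,G\Big(\frac{k_{i-1}}{Nr^d}\Big).\tag{3}$$
The clipped score satisfies the same bound with the $i$-th summand multiplied by $\sqrt{1+\log(k_0/k_i)}$.

We have $\lambda p-q=(1+\lambda)(p+q)(\eta-\frac1{1+\lambda})$. Wherever $f_\lambda\ne f^*$, we also have $|\eta-\frac1{1+\lambda}|\le|S-\eta|$. Hence (1) and Lemma 2 give
$$\mathbb E|\hat\alpha_\lambda-\alpha_\lambda|\le2(1+\lambda)\,\mathbb E\int|S-\eta|\,d\mu+C\sqrt{(I+1)\log N/N}.\tag{4}$$
The rates in Theorems 3 and 4 are at least $N^{-1/3}$, while $H\le CN^{1/20}\log N$ in both theorems. The error in Lemma 2 is therefore negligible, here and in the lower bounds.

*Proof of the upper bound in Theorem 3.* Set
$$y=N/k,\qquad\Lambda=\sqrt{\log(ey)},\qquad\varrho=(\Lambda^d/y)^{1/(d+1)}.\tag{5}$$
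The claim is trivial if $\varrho>1$. Otherwise apply (3) with $I=1$ and $r=\varrho$. The argument of $G$ is $x=\varrho/\Lambda^d$, and $1/x\le y$. Thus $G(x)\le C\varrho$, and (4) concludes. ∎

*Proof of Theorem 4, part 2.* Let $r=\varepsilon=\varepsilon_{N,J}<1$, and define
$$a=\theta\log(1/\varepsilon)\le\ell,\qquad b=d+4,\qquad u_i=(2^i-1)a+bi,\qquad k_i=\lceil\varepsilon^{-2}e^{-2u_i}\rceil.$$
Let $I$ be the first index with $u_I\ge\log(1/\varepsilon)$. Then $1\le I\le J$, $k_I=1$ and $k_0\le N$. For $i<I$, rounding changes $k_i$ by a factor of at most two. So each of $k_0,\dots,k_{I-1}$ is at least twice the next scale in this list.

Since $N\varepsilon^{d+2}=\ell^{d/2}e^a$, for $1\le i\le I$ we have
$$x_i:=\frac{k_{i-1}}{N\varepsilon^d}\asymp e^{-2u_{i-1}-a}\ell^{-d/2},\qquad\log(e+1/x_i)\le C2^i\ell.$$
Moreover $k_i^{-1/2}\le\varepsilon e^{u_i}$ and $u_i-2u_{i-1}-a=2b-bi$. The $i$-th summand of (3) is therefore at most $C\varepsilon e^{-bi}2^{id/2}$, and the sum is at most $C\varepsilon$. The other two terms are also $O(\varepsilon)$.

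For the clipped score, the extra factor is at most $C(2^i\ell)^{1/2}$, and the series still converges. Inequality (4) finishes the proof. ∎

### 3.3 Lower Bounds

Rescaling space preserves Definition 1, so we assume $K=1$ and $R\ge13\sqrt d$. Fix two smooth functions on $\mathbb R^d$:

- $\chi$ takes values in $[0,1]$, is supported in $(0,3)^d$ and equals $1$ on $[1,2]^d$.
- $\psi\not\equiv0$ is supported in $(0,1)^d$, with $|\psi|\le1$ and $\int\psi=0$.

**Blocks.** A *block* has a weight $w>0$, a contrast $\delta\in(0,1/2]$, a side $L>0$ and an integer resolution $M$. It occupies a cube $(t,t+3L)^d$. Its core $[t+L,t+2L]^d$ is cut into $M^d$ equal cubic cells. Each cell $A$ carries a sign $\xi_A=\pm1$ and a copy $\psi_A$ of $\psi$, translated and dilated to fit $A$. On the block, set
$$p(x)=m\,\chi\Big(\frac{x-t\mathbf 1}L\Big),\qquad q=\lambda p+\lambda m\delta\sum_A\xi_A\psi_A,\qquad m=\frac w{L^d}.$$

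We place finitely or countably many blocks along the diagonal, with $t_0=1$ and $t_{i+1}=t_i+3L_i$. The remaining mass of each distribution is spread according to
$$p_0(x)=\prod_{j=1}^d2\cos^2(\pi x_j),\qquad x\in[-\tfrac12,\tfrac12]^d.$$
The signs affect neither $P$, nor the $Q$-mass of any cell, nor $q$ outside the cells.

**Lemma 8 (Admissibility).** There is $c_0>0$ such that $(P,Q)\in\mathcal M_{R,1}$ for all signs whenever
$$\sum_iw_i\Big(e^{3dt_{i+1}^2}+\frac{1+\delta_iM_i}{L_i}\Big)\le c_0.\tag{6}$$

See Appendix B. From now on, the signs are independent and uniform. The next lemma is the main step and is proved in Appendix C.

**Lemma 9 (Window of a block).** There are $c_1>0$ and $C_1\ge1$ with the following property. Consider one block of a construction satisfying (6), a $(J,v)$-family of complexity $H$, and $\zeta\in(0,1/2]$. Assume $M\ge C_1H^4\zeta^{-13}$. Define the possibly empty *window*
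$$(k_-,k_+)=\Big(\frac{\zeta^3}{C_1\delta^2},\ \frac{C_1Nw}{\zeta M^d}\Big).$$
With probability at least $1-\zeta$ over the signs and the training set, every member $f$ of the family with no scale in the window satisfies $\mathcal E(f)\ge c_1w\delta$.

In each proof below, we bound $\inf_f\mathcal E(f)$ from below with probability at least $1/2$. Averaging then gives fixed signs for which half that bound holds in expectation. Lemma 2 transfers it to $\mathbb E\hat\alpha_\lambda-\alpha_\lambda$.

Define $c_2>0$ by $726\,d\,c_2^2=1/(2d+2)$. Then
$$t_{i+1}\le1+11L_i\quad\Longrightarrow\quad 3dt_{i+1}^2\le6d+\frac{(L_i/c_2)^2}{2d+2}.\tag{7}$$

*Proof of the lower bound in Theorem 3.* Here $H=2$. Take $\zeta=1/2$ and $M_*=\lceil2^{17}C_1\rceil$. We use two separate constructions, each with one block.

For the first, take $L=1$, $M=M_*$, $\delta=(8C_1k)^{-1/2}$, and a constant $w$ small enough for (6). Then $k=k_-$, and Lemma 9 gives the bound $c/\sqrt k$.

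For the second, use the notation (5) and take
$$L=c_2\Lambda,\qquad M=M_*\lceil\Lambda/\varrho\rceil,\qquad\delta=\tfrac12,\qquad w=c_3\varrho.$$
We have $\Lambda/\varrho\ge1$ and $\varrho\,(ey)^{1/(2d+2)}\le C$. By (7), the left side of (6) is at most $Cc_3$. Also
$$k_+\le2C_1c_3N\varrho^{d+1}/\Lambda^d=2C_1c_3k.$$
For small $c_3$, the pair is admissible and $k\ge k_+$. Lemma 9 gives the bound $c\varrho$. Taking the larger of the two bounds proves the claim. ∎

*Proof of Theorem 4, part 1.* Let $C_2\ge1$ be a large constant, chosen in the second case.

*Case $\theta\log N\le C_2$.* Then $\varepsilon_{N,J}\le CN^{-1/(d+2)}$. Use one block with $L=1$, $M=\lceil N^{1/(d+2)}\rceil$, $\delta=1/M$, $\zeta=1/2$ and a small constant $w$. Condition (6) holds. The window is empty, because $k_-=M^2/(8C_1)$ and $k_+\le2C_1wM^2$. The condition on $M$ holds for large $N$, since
$$H^4\le CN^{4/(5d+15)}\log^4N.\tag{8}$$
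Lemma 9 gives the bound $cN^{-1/(d+2)}$.

*Case $\theta\log N>C_2$.* Now $2^J\le1+\log N$. We build $J+1$ blocks with disjoint windows. Let $u_0\ge1$ be a large constant, let $b=d+4$, and let $\varepsilon=c_4\varepsilon_{N,J}$ with $c_4\le1$ chosen last. Define
$$a=\theta\log(1/\varepsilon)-2u_0-2b-1,\qquad u_{i+1}=2u_i+a+bi.$$
For $0\le i\le J$, set
$$w_i=e^{-u_i},\quad\delta_i=\frac\varepsilon{w_i},\quad L_i=c_2\sqrt{u_i},\quad M_i=\Big\lfloor\frac{c_0L_i}{2^{i+2}\varepsilon}\Big\rfloor,\quad\zeta_i=2^{-i-2}.$$
For large $N$ we have $\varepsilon\le\sqrt\ell\,N^{-1/(d+3)}\le N^{-1/(2d+6)}$. Taking $C_2$ large in terms of $u_0$ therefore ensures $a\ge c\ell>0$. It follows that $u_{i+1}\ge2u_i$, and that $L_i\ge c\sqrt\ell$ for $i\ge1$.

We check four properties.

(a) *Contrasts.* The recursion gives $u_i=2^i(u_0+a+b)-a-b(i+1)$. Hence
$$u_J\le(2^J-1)(a+2u_0+2b)\le\log(1/\varepsilon)-1,$$
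so every $\delta_i$ is at most $1/2$.

(b) *Admissibility.* Since $L_{i+1}\ge\sqrt2L_i$, we have $t_{i+1}\le1+11L_i$. By (7), the left side of (6) is at most $C\sum_ie^{-2^{i-1}u_0}+c_0/2$. We choose $u_0$ so that this is at most $c_0$.

(c) *Resolutions.* We have $M_i\ge cN^{1/(d+3)}/\log^{3/2}N$ and $\zeta_i\ge c/\log N$. By (8), Lemma 9 applies to each block for large $N$.

(d) *Disjoint windows.* Divide the upper end of window $i+1$ by the lower end of window $i$. The ratio is at most
$$C\,2^{(d+4)i}N\varepsilon^{d+2}\ell^{-d/2}e^{2u_i-u_{i+1}}\le CN\varepsilon^{d+2}\ell^{-d/2}e^{-a}\le C'c_4^{\,d+2+\theta}.$$
This is at most $1$ for small $c_4$. The lower ends decrease with $i$, so the windows are pairwise disjoint.

Since $\sum_i\zeta_i\le1/2$, the conclusion of Lemma 9 holds for all blocks at once with probability at least $1/2$. Any $J$ scales miss one of the $J+1$ windows. On this event, every $f\in\mathscr F$ therefore satisfies $\mathcal E(f)\ge c_1w_i\delta_i=c_1\varepsilon$. ∎

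## 4 Links with the Existing Literature

### 4.1 Nearest-Neighbor Classification

Gadat et al. (2016) and Zhao and Lai (2021) assume that $\eta$ is smooth, together with margin and tail conditions. Cannings et al. (2020) expand the excess risk near a regular decision boundary. These assumptions do not cover $\mathcal M_{R,K}$, where $\eta$ may oscillate faster as the densities decrease. Theorem 5 shows that this effect is present even without tails.

The switching score follows the idea, found in these works, of adapting $k$ to the local density. The clipped score is in the spirit of the confidence-interval method of Goldenshluger and Nemirovski (1997) and the adaptive rule of Balsubramani et al. (2019). Theorem 4 quantifies how much of this adaptation is necessary.

### 4.2 Origin of the Proof Techniques

Grids of the form $k\mapsto A\sqrt k$, and the resulting $\log\log$ threshold, appear for bandits with few switches or batches (Cesa-Bianchi et al., 2013; Perchet et al., 2016; Gao et al., 2019). The batched lower bounds also exploit a gap in the grid. Random signs on small cells are Assouad's device, used for classification by Audibert and Tsybakov (2007).

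Assouad's argument alone does not give Lemma 9. In the low-density blocks the training set does reveal the signs, and the difficulty is to show that readings outside the window lose this information. A large ball contains the cell of its center, so it sees only that cell's total counts. It may still cut other cells and reveal their signs. Appendix C controls these cuts for all scales at once.

### 4.3 Scope

The lower bounds cover Coverage and thresholds on the ratio $\rho_k^{\mathcal X}/\rho_k^{\mathcal Y}$. They do not cover the extension of the metric of Kynkäänniemi et al., whose balls are centered at the training points. They also say nothing about estimators that bypass classification, such as the polynomial approximation method of Jiao et al. (2018).

## 5 Conclusion

On the class studied by Sykes et al., the split kNN estimator cannot match the kernel rate for any choice of $k$, and neither can Coverage. Its best exponent is $1/(d+3)$, reached at $k\asymp(N/\log^{d/2}N)^{2/(d+3)}$. Each additional scale reduces the gap, and about $\log_2\log N$ scales close it, even with a score that uses only vote counts.

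We have not treated estimators without splitting, general weighted votes, or slopes that vary with $N$. For scores that use only counts and a fixed $J\ge2$, our bounds give the exponent but leave a logarithmic gap.

## Appendix A. Proof of Lemma 7

For $z$ in the support of $\mu$, set
$$\eta_\rho(z)=\frac{P(B(z,\rho))}{(P+Q)(B(z,\rho))},\qquad b_r(z)=\sup_{0<\rho\le r}|\eta_\rho(z)-\eta(z)|.$$

**Bias.** Let $p_\rho$ and $q_\rho$ be the averages of $p$ and $q$ on $B(z,\rho)$, and let $U$ be uniform on the unit ball. For almost every $z$,
$$\sup_{\rho\le r}|p_\rho(z)-p(z)|\le\mathbb E\int_0^r\|\nabla p(z+tU)\|\,dt.$$
This holds for rational $\rho$ by smooth approximation, and then for all $\rho$ by continuity. The right side has integral at most $Rr$, and the same holds for $q$. Since $\eta_\rho q_\rho=(1-\eta_\rho)p_\rho$,
$$(p+q)|\eta_\rho-\eta|=|\eta_\rho(q-q_\rho)-(1-\eta_\rho)(p-p_\rho)|\le|p-p_\rho|+|q-q_\rho|.$$
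Therefore
$$\int b_r\,d\mu\le Rr.\tag{9}$$

**Low-density set.** For $x>0$,
$$\mu\{z:\mu(B(z,r))<xr^d\}\le CG(x).\tag{10}$$
To see this, take the two cubes of half-side $K\sqrt{2\log(e+1/x)}$ centered at the means of $P$ and $Q$. By subgaussianity, the mass outside their union is at most $2dx$. Cover them by $Cr^{-d}\log^{d/2}(e+1/x)$ cubes of diameter $r$. Each small cube that meets the set in (10) has mass below $xr^d$. Summing proves (10).

**Deviation.** Let $e_k=|\hat\eta_k(z)-\eta(z)|$. For $x>0$,
$$\mathbb P\big(\rho_k\le r,\ e_k>b_r+x\big)\le8e^{-kx^2/41}.\tag{11}$$
We may assume $x<1$. Put $t=2x/3$, and choose radii $s_\pm$ with $N(P+Q)(B(z,s_\pm))=k(1\pm t)$. Consider the numbers of points of $\mathcal X$ and of $\mathcal Y$ in $B(z,s_-)$ and in $B(z,s_+\wedge r)$. These four binomial variables have means at most $2k$. By Bernstein's inequality, all four differ from their means by less than $kt/2$, except with probability at most $8e^{-kt^2/18}$.

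If this holds and $\rho_k\le r$, then $s_-<\rho_k\le s_+\wedge r$. Consequently
$$(1-t)\eta_{s_-}-t/2\le\hat\eta_k\le(1+t)\eta_{s_+\wedge r}+t/2.$$
Thus $e_k\le b_r+3t/2$, which proves (11). In addition, Chernoff's bound gives
$$\mathbb P(\rho_k>r)\le e^{-k/4}\qquad\text{if }k\le N\mu(B(z,r)).\tag{12}$$

**Switching score.** Let $j=j(z)$ be the smallest $i<I$ with $k_i\le N\mu(B(z,r))$, and let $j=I$ if there is none. Suppose $j<I$. When $\rho_{k_j}\le r$, the selected scale is at least $k_j$ and its radius is at most $r$. By (11) and (12),
$$\mathbb E|S-\eta|\le b_r+e^{-k_j/4}+\sum_{i\le j}\mathbb E\big[(e_{k_i}-b_r)_+\mathbb 1\{\rho_{k_i}\le r\}\big]\le b_r+\frac C{\sqrt{k_j}}.$$
The last step sums a geometric series. The final bound is trivial when $j=I$, since $k_I=1$.

If $j(z)=i\ge1$, then $\mu(B(z,r))<k_{i-1}/N$. Integrating over $z$ and using (9) and (10) gives (3).

**Clipped score.** The projection $\Pi$ onto an interval $T$ satisfies $|\Pi(s)-\eta|\le\max\{|s-\eta|,\operatorname{dist}(\eta,T)\}$. Also $|S_j-\eta|\le e_{k_j}+\tau_j$, where $\tau_0=0$. So for $j<I$,
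$$|S-\eta|\le b_r+2\tau_j+\sum_{j\le i<I}(e_{k_i}-b_r-\tau_i)_+.$$
For these $i$, (11) and (12) give $\mathbb P(e_{k_i}>b_r+x)\le9e^{-k_ix^2/41}$. The $i$-th summand thus has mean at most
$$Ck_i^{-1/2}e^{-k_i\tau_i^2/41}=C\sqrt{k_i}/k_0,$$
and these sum to at most $C/\sqrt{k_0}$. Integrating as before, with the bound $1$ where $j=I$, finishes the proof. ∎

## Appendix B. Proof of Lemma 8

**Sobolev norm.** The Fisher information of $p_0$ is $4\pi^2d$. By Cauchy–Schwarz, $\int\|\nabla p_0\|\le2\pi\sqrt d\le R/2$. A block adds at most $Cw(1+\delta M)/L$ to either Sobolev norm. So both norms are at most $R$ when $c_0$ is small.

**Subgaussianity.** Write either distribution as $(1-\nu(\mathbb R^d))P_0+\nu$, where $P_0$ has density $p_0$ and $\nu\ge0$ is carried by the blocks. For small $c_0$, (6) implies $\int e^{3\|x\|^2}d\nu\le1/4$.

Let $X$ have this law. Fix $u$, and put $s=\|u\|$, $Z=\langle u,X\rangle$ and $a=\mathbb EZ$. Since $P_0$ is centered, $|a|\le s/4$. Hoeffding's lemma bounds the moment generating function of $P_0$ by $e^{s^2/8}$. Using $0\le e^y-1-y\le y^2e^{|y|}/2$ and $s\|x\|\le s^2/8+2\|x\|^2$, we get
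$$\mathbb E(e^Z-1-Z)\le e^{s^2/8}-1+\frac{s^2}8e^{s^2/8}\le e^{s^2/4}-1.$$
Finally, $e^{-a}(1+a)\le1$ and $e^{s/4}\le e^{s^2/4}+1$. Hence
$$\mathbb Ee^{Z-a}\le1+e^{s/4}(e^{s^2/4}-1)\le e^{s^2/2}.\qquad∎$$

## Appendix C. Proof of Lemma 9

Let $D=\sqrt dL/M$ be the diameter of a cell, and let $\kappa=Nw/M^d$. For large $C_1$ we have $D<L$.

Put $n=\lceil C_3H\zeta^{-3}\rceil$, where $C_3$ is a large constant chosen before $C_1$. Draw probes $z_1,\dots,z_n$ i.i.d. with density proportional to $\sum_A|\psi_A|$ on the block, independently of the signs and the data. Let $A_i$ be the cell of $z_i$. By (1), every classifier satisfies
$$\mathcal E(f)\ge\lambda w\delta\|\psi\|_1\;\mathbb E_z\Big[\frac1n\sum_{i=1}^n\mathbb 1\{f(z_i)\ne f^*(z_i)\}\Big].\tag{13}$$
Given $z_i$, knowing $f^*(z_i)$ is equivalent to knowing $\xi_{A_i}$.

**Step 1: few probes interact, at every scale.** For each $k$ and $\mathcal Z$, call an ordered pair $(i,j)$ with $i\ne j$ an *edge* if
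$$\big|\rho_k^{\mathcal Z}(z_i)-\|z_i-z_j\|\big|\le D.$$
Condition on the training set. Given $z_i$, this inequality confines $z_j$ to a shell whose intersection with the core has volume at most $CDL^{d-1}$. Its probability is therefore at most $C/M$.

For fixed $(i,j)$ and $\mathcal Z$, the scales at which $(i,j)$ is an edge form an interval, because $\rho_k^{\mathcal Z}$ is monotone in $k$. For two pairs with no common index, the two intervals are independent. If they meet, one contains the left end of the other, and this has probability at most $2C/M$.

Let $\Omega_0$ be the event that the cells $A_i$ are distinct and that no $(k,\mathcal Z)$ has two edges without a common index. A union bound gives
$$\mathbb P(\Omega_0^c)\le Cn^4/M\le\zeta/20.$$

On $\Omega_0$, fix a tuple $\mathbf k$. It defines $3J$ graphs. From each graph that has an edge, take the two ends of one edge. This gives a set $T$ with $\#T\le6J$ that meets every edge of all these graphs.

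**Step 2: hiding part of each cell.** Let $s=\zeta^2/(800\lambda)$. If $\kappa\le s/\delta^2$, put $r_i=D$. Otherwise define $r_i<D$ by $Nm|A_i\cap B(z_i,r_i)|=s/\delta^2$. Set
$$U_i=A_i\cap B(z_i,r_i),\qquad U_i'=A_i\setminus U_i.$$
In both cases $Nm\delta^2|U_i|\le s$.

Call the index $i$ *bad* if either of the following holds:

- $B(z_i,D)$ contains at least $k_+$ pooled training points.
- $r_i<D$, $k_-\ge1$, and $U_i$ contains fewer than $k_-$ points of one of the two samples.

The count in the first event has mean at most $C\kappa$, so Markov's inequality bounds its probability by $C\zeta/C_1$. In the second event, both counts are binomial with mean at least
$$\min(1,\lambda/2)\,s/\delta^2=cC_1k_-/\zeta\ge2k_-.$$
Chebyshev's inequality bounds its probability by $C\zeta/C_1$ as well. The number $n_{\rm bad}$ of bad indices therefore satisfies $\mathbb En_{\rm bad}\le n\zeta/20$.

Suppose $i$ is not bad and $k$ is outside the window. Then each of the three radii $\rho_k^{\mathcal Z}(z_i)$ is either at most $r_i$ or greater than $D$.

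**Step 3: the hidden signs stay nearly uniform.** In Steps 3 and 4, condition on probes that lie in distinct cells. For a fixed $T\subset\{1,\dots,n\}$, let $\mathcal G_T$ be the $\sigma$-field generated by:

- the sample $\mathcal X$;
- all signs except the $\xi_{A_i}$ with $i\notin T$;
- the sample $\mathcal Y$, with every point of $U_i'$ replaced by the symbol $i$, for each $i\notin T$.

The likelihood of this censored sample factors over the unknown signs, so these signs are independent given $\mathcal G_T$. The posterior probability $\pi_i$ that $f^*(z_i)=1$ depends only on the points of $\mathcal Y$ in $U_i$ and on their number in $U_i'$. In particular, it is the same for every $T\not\ni i$.

Compare the laws of one censored point under $\xi_{A_i}=+1$ and $\xi_{A_i}=-1$, with the other signs fixed. On $A_i$ we have $q\ge\lambda m/2$. Since $\int\psi_{A_i}=0$, we also have $|\int_{U_i'}\psi_{A_i}|\le\min(|U_i|,|U_i'|)$. The $\chi^2$ divergence between the two laws is thus at most
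$$8\lambda m\delta^2\Big(|U_i|+\frac{(\int_{U_i'}\psi_{A_i})^2}{|U_i'|}\Big)\le16\lambda m\delta^2|U_i|,$$
where the fraction is omitted if $U_i'$ is empty.

For $N$ points, the Kullback–Leibler divergence is at most $16\lambda s$. By Pinsker's inequality, the total variation distance is at most $\sqrt{8\lambda s}=\zeta/10$. This distance equals $\mathbb E|2\pi_i-1|$, so
$$\mathbb E|\pi_i-\tfrac12|\le\zeta/20.$$

**Step 4: censored classifiers cannot guess the signs.** For each $i\notin T$, move all points of $\mathcal Y\cap U_i'$ to one point of $U_i'$ that depends only on $z_i$. Let $f^T$ be the classifier $f$ computed from this modified training set. It is $\mathcal G_T$-measurable.

For fixed $\mathbf k$ and $T$, Sauer's lemma leaves at most $(en/v)^v$ vectors $(g_i)_{i\notin T}=(f^T(z_i))_{i\notin T}$. For each vector, consider
$$Z=\sum_{i\notin T}\Big(\mathbb P\big(g_i\ne f^*(z_i)\mid\mathcal G_T\big)-\mathbb 1\{g_i\ne f^*(z_i)\}\Big).$$
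Conditional independence and Hoeffding's lemma give $\mathbb E[e^{tZ}\mid\mathcal G_T]\le e^{nt^2/8}$.

Let $\Delta$ be the maximum of $0$ and of all these variables, over $\mathbf k\in\mathcal K$ and $\#T\le6J$. Their number is at most
$$W=\#\mathcal K\,\Big(\frac{en}{6J}\Big)^{6J}\Big(\frac{en}v\Big)^v,\qquad\text{and}\qquad\log W\le8H\log(en/H).$$
Hence $\mathbb Ee^{t\Delta}\le(W+1)e^{nt^2/8}$ for $t>0$. Optimizing over $t$ yields, for large $C_3$,
$$\frac{\mathbb E\Delta}n\le\sqrt{\frac{\log(W+1)}{2n}}\le C\Big(\frac Hn\Big)^{1/3}\le\frac\zeta{20}.$$

**Step 5: censoring changes few predictions.** Work on $\Omega_0$. Let $f$ have no scale in the window, and take $T$ from Step 1. Let $i\notin T$ be an index that is not bad, and let $\rho$ be one of the radii that $f$ reads at $z_i$.

Each set $U_j'$ with $j\notin T$ either lies in the open ball of radius $\rho$ around $z_i$, or misses the closed ball. This follows from Step 1 for $j\ne i$, and from Step 2 for $j=i$. Moving points within these sets therefore changes neither the counts in the open ball nor those in the closed ball. So the radius and the counts read at $z_i$ are unchanged, and $f(z_i)=f^T(z_i)$.

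Consequently, for all such $f$ at once,
$$\frac1n\sum_{i=1}^n\mathbb 1\{f(z_i)\ne f^*(z_i)\}\ge\frac12-\Xi,$$
where $\Xi=1$ outside $\Omega_0$, and on $\Omega_0$
$$\Xi=\frac1n\Big(3J+n_{\rm bad}+\Delta+\sum_i|\pi_i-\tfrac12|\Big).$$

The variable $\Xi$ is nonnegative and does not depend on $f$. Since $3J/n\le\zeta/20$, Steps 1 to 4 give $\mathbb E\Xi\le\zeta/4$. By Markov's inequality, $\mathbb E_z\Xi\le1/4$ with probability at least $1-\zeta$ over the signs and the training set. Inequality (13) then proves the lemma with $c_1=\lambda\|\psi\|_1/4$. ∎

## Appendix D. Proof of Theorem 5

For each $j\ge1$, let $N_j$ be a sample size chosen below, and let $s_j=c_5\,16^{-j}$. Use two blocks with the common parameters
$$L=2^{-j},\qquad M=\lceil N_j^{1/(d+3)}\rceil\ge2,\qquad\zeta=2^{-j-2}.$$
The first has $(w,\delta)=(s_j,1/M)$ and the second has $(w,\delta)=(2s_j/M,1/2)$. Both have $w\delta=s_j/M$.

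All blocks lie in $[1,7]^d$. The left side of (6) is at most $C\sum_j2^js_j$, so the pair is admissible for small $c_5$.

At sample size $N_j$, the first window begins at $\zeta^3M^2/C_1$. The second ends no later than $2C_1s_jM^2/\zeta$. For small $c_5$ the two are disjoint, so every single scale misses one of them.

The complexity of $\mathscr F_N$ is at most $1+v+\log N$. We can therefore choose increasing $N_j$ so large that Lemma 9 applies to both blocks, and that $c_1s_j/(2M)$ exceeds $\omega_{N_j}N_j^{-1/(d+3)}$ plus the error in Lemma 2.

Draw the signs, and then one training set for each $j$. The values of $\zeta$ sum to $1/2$ over all blocks. So with probability at least $1/2$,
$$\inf_{f\in\mathscr F_{N_j}}\mathcal E(f)\ge c_1s_j/M\qquad\text{for every }j.$$
Fix signs for which this event has conditional probability at least $1/2$. For the resulting pair, Lemma 2 gives the claimed bound at every $N_j$. ∎

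## References

- J.-Y. Audibert and A. B. Tsybakov. Fast learning rates for plug-in classifiers. *Annals of Statistics*, 2007.
- A. Balsubramani, S. Dasgupta, Y. Freund and S. Moran. An adaptive nearest neighbor rule for classification. *NeurIPS*, 2019.
- T. I. Cannings, T. B. Berrett and R. J. Samworth. Local nearest neighbour classification with applications to semi-supervised learning. *Annals of Statistics*, 2020.
- N. Cesa-Bianchi, O. Dekel and O. Shamir. Online learning with switching costs and other adaptive adversaries. *NeurIPS*, 2013.
- L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- S. Gadat, T. Klein and C. Marteau. Classification in general finite dimensional spaces with the k-nearest neighbor rule. *Annals of Statistics*, 2016. arXiv:1411.0894.
- Z. Gao, Y. Han, Z. Ren and Z. Zhou. Batched multi-armed bandits problem. *NeurIPS*, 2019.
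- A. Goldenshluger and A. Nemirovski. On spatially adaptive estimation of nonparametric regression. *Mathematical Methods of Statistics*, 1997.
- L. Györfi, M. Kohler, A. Krzyżak and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.
- J. Jiao, Y. Han and T. Weissman. Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory*, 2018.
- T. Kynkäänniemi, T. Karras, S. Laine, J. Lehtinen and T. Aila. Improved precision and recall metric for assessing generative models. *NeurIPS*, 2019.
- M. F. Naeem, S. J. Oh, Y. Uh, Y. Choi and J. Yoo. Reliable fidelity and diversity metrics for generative models. *ICML*, 2020.
- V. Perchet, P. Rigollet, S. Chassang and E. Snowberg. Batched bandit problems. *Annals of Statistics*, 2016.
- M. S. M. Sajjadi, O. Bachem, M. Lucic, O. Bousquet and S. Gelly. Assessing generative models via precision and recall. *NeurIPS*, 2018.
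- L. Simon, R. Webster and J. Rabin. Revisiting precision and recall definition for generative model evaluation. *ICML*, 2019.
- B. Sykes, L. Simon, J. Rabin and J. Fadili. A new perspective on precision and recall for generative models. arXiv:2511.02414, 2025.
- P. Zhao and L. Lai. Minimax rate optimal adaptive nearest neighbor classification and regression. *IEEE Transactions on Information Theory*, 2021.
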